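\documentclass[acmsmall]{acmart}
\usepackage{amsthm,amsmath}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Product Form for Colored Markov Modulated Fluid Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A colored Markov-modulated fluid queue stores its fluid as a stack of ordered layers, and the color of the top layer affects the background process. Van Houdt showed that the stationary density of such a queue is a product of matrix exponentials, one per layer.

We give a short proof of this theorem for any number of colors. Pairing upcrossings with downcrossings eliminates the decreasing phases from the balance equations. What remains is a triangular linear system for the Laplace transform, and its solution is the product form. The proof uses no partial differential equations, Riccati equations or regeneration. It applies to every stationary distribution, except that the explicit normalization requires the matrix $K$ occurring in it to be nonsingular.
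\end{abstract}

\maketitle

\section{Introduction}

Markov-modulated fluid queues (MMFQs) describe a buffer that fills and drains under the control of a finite Markov chain. Their stationary density is a matrix exponential, a fact that can be reached by Wiener--Hopf factorization \cite{rogers} or by counting level crossings \cite{ramaswami,survey}. For last-come-first-served preemptive queues with Markovian arrivals, the whole stack of interrupted jobs can be analyzed with matrix methods \cite{healfa}, and its stationary distribution has a matrix product form \cite{takine}.

The colored MMFQ of Van Houdt \cite{vanhoudt} brings these two structures together. Its fluid is stacked in layers with colors $1,\ldots,C$, and only the top layer moves. The main theorem of \cite{vanhoudt} gives the joint stationary density of the layers as a product of matrix exponentials. Battagliola, Medina-Vald\'es and Peralta \cite{bmp} have since obtained product forms for a Brownian counterpart, by censoring and occupation-density kernels. For the fluid case they refer to \cite{vanhoudt}.

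The proof in \cite{vanhoudt} has three stages. It derives a system of partial differential equations with boundary conditions. It shows that suitable boundary data determine a unique stationary solution. It then checks the proposed formula against each equation, using a family of Riccati equations. This is carried out for $C=2$ and sketched for larger $C$.\footnote{This description, and our comparison, refer to the first version of \cite{vanhoudt}. A later revision adds a stability theorem and places the proof in two appendices, which we have not examined.}

In this paper we derive the formula directly, for all $C$ at once, from two observations.
\begin{itemize}
\item The queue has the same content when it crosses a level downwards as it had at the preceding upcrossing. The stationary distribution in the decreasing phases is therefore a known matrix multiple of that in the increasing phases.
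\item The function $e^{-\theta\cdot\vec x}$ of the content $\vec x$ does not jump when a layer is created or emptied. Its balance equation therefore has no unknown terms from the boundaries between colors.
\end{itemize}
Substituting the first into the second gives one block triangular linear system, which we solve by forward substitution. The existence of a density is a conclusion of the argument, and no uniqueness result for differential equations is needed.

Both ingredients have a history. The pairing of crossings belongs to the level-crossing analysis of the classic MMFQ, see \cite{ramaswami} and \cite[Theorem 4.2]{survey}, and \cite{vanhoudt} invokes the resulting relation at a color boundary. The balance equation is an instance of the rate conservation law \cite{miyazawa}. Our contribution is to show that the two together give the entire colored theorem, without the semigroup of expected crossing numbers and the regenerative cycles of the level-crossing method. We prove both from the definition of the process.

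Section \ref{sec:model} defines the model and Section \ref{sec:stationary} states the theorem. The complete proof is in Section \ref{sec:proof}, and Section \ref{sec:future} concludes. Appendix \ref{app:stable}, on which the proof does not depend, shows that the drift conditions of \cite{vanhoudt} yield a stationary distribution and a nonsingular $K$.

\section{The colored Markov-modulated fluid queue}\label{sec:model}

\paragraph{The state space}
Let $S_-,S_+^{(1)},\ldots,S_+^{(C)}$ be disjoint finite sets of \emph{phases}. A state is a pair $(\vec x,i)$, where $i$ is a phase and $\vec x\in[0,\infty)^C$ lists the amount of fluid of each color. There are three kinds of states, each with a \emph{top color}:
\begin{itemize}
\item \emph{rising} states have $i\in S_+^{(c)}$ and $x_{c+1}=\cdots=x_C=0$, and their top color is $c$;
\item \emph{falling} states have $i\in S_-$ and $\vec x\neq\vec 0$, and their top color is $\max\{c : x_c>0\}$;
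\item \emph{empty} states have $i\in S_-$ and $\vec x=\vec 0$, and their top color is $0$.
\end{itemize}
A rising state may have $x_c=0$. This is the instant at which a layer is created, written $0^+$ in \cite{vanhoudt}. We denote the state at time $t$ by $(X(t),\varphi(t))$, its top color by $\Gamma(t)$, and the \emph{level} by $\Xi(t)=\sum_c X_c(t)$.

\paragraph{The evolution}
The amount of the top color grows at rate $1$ in a rising state and shrinks at rate $1$ in a falling state. All other amounts are constant. While the top color is $b$, the phase jumps from $i$ to $j\ne i$ at a rate $q_b(i,j)$, and such a jump leaves $\vec x$ unchanged. We put $q_b(i,i)=-\sum_{j\neq i}q_b(i,j)$ and let $\Lambda$ bound all $|q_b(i,i)|$. The numbers $q_b(i,j)$ form the blocks
\[
\begin{array}{c|cc}
 & j\in S_- & j\in S_+^{(c)},\ c\geq b\\ \hline
 i\in S_- & T_{--}^{(b)} & T_{-+}^{(b,c)}\\[2pt]
 i\in S_+^{(b)} & T_{+-}^{(b)} & T_{++}^{(b,c)}
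\end{array}
\]
where the second row is absent for $b=0$. There are no jumps to $S_+^{(c)}$ with $c<b$. We abbreviate the superscript $(c,c)$ to $(c)$, and $e$ denotes a column vector of ones.

\section{Stationary distribution of a colored Markov-modulated fluid queue}\label{sec:stationary}

Suppose the queue is rising at time $t$, and let $r(t)=\inf\{u>t:\Xi(u)=\Xi(t)\}$. Fluid is removed from the top, so the fluid present at time $t$ is neither touched nor exposed before $r(t)$. Hence
\begin{equation}\label{eq:stack}
X(r(t))=X(t)\qquad\text{whenever } r(t)<\infty,
\end{equation}
and the law of the excursion from $t$ to $r(t)$ depends on the state at time $t$ only through $\varphi(t)$. As in \cite{vanhoudt}, the first passage matrices $\Psi_1,\ldots,\Psi_C$ are defined by
\[
(\Psi_c)_{ij}=P[r(0)<\infty,\ \varphi(r(0))=j\mid\varphi(0)=i],\qquad i\in S_+^{(c)},\ j\in S_-.
\]
For $1\le b\le c\le C$ put
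\[
K_{b,c}=T_{++}^{(b,c)}+\Psi_bT_{-+}^{(b,c)},\qquad K_c=K_{c,c},
\]
and let $K$ be the block upper triangular matrix with blocks $K_{b,c}$. Its off-diagonal entries are nonnegative. Finally, put
\[
G=T_{--}^{(0)}+\sum_{c=1}^C T_{-+}^{(0,c)}\Psi_c .
\]

\begin{theorem}[Van Houdt \cite{vanhoudt}]\label{th:main}
Take any stationary distribution of a colored MMFQ, and let the row vector $p_-$ hold the probabilities of the empty states. The remaining mass is described by densities. On the set of $\vec x$ whose positive coordinates are exactly $c_1<\cdots<c_n$, the densities with respect to $dx_{c_1}\cdots dx_{c_n}$ of the phases in $S_+^{(c_n)}$ and in $S_-$ are
\begin{equation}\label{eq:pix}
[\pi_+(\vec x),\pi_-(\vec x)]
=p_-T_{-+}^{(0,c_1)}\left(\prod_{k=1}^{n-1}e^{K_{c_k}x_{c_k}}K_{c_k,c_{k+1}}\right)e^{K_{c_n}x_{c_n}}\,[I,\Psi_{c_n}].
\end{equation}
The vector $p_-$ satisfies
\begin{equation}\label{eq:pmin}
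p_-G=0,
\end{equation}
and, if $K$ is nonsingular,
\begin{equation}\label{eq:norm}
p_-\left(e+2\,[T_{-+}^{(0,1)}\ \cdots\ T_{-+}^{(0,C)}]\,(-K)^{-1}e\right)=1.
\end{equation}
\end{theorem}

The proof is given in Section \ref{sec:proof}. The first version of \cite{vanhoudt} prints $K^{-1}$ in \eqref{eq:norm}; the sign above is that of the revision.

In \cite{vanhoudt} the theorem is accompanied by drift conditions on the matrices
\[
\tilde T^{(c)}=\begin{bmatrix}
T_{++}^{(c)} & T_{+-}^{(c)}+\sum_{\ell>c}T_{++}^{(c,\ell)}\Psi_\ell\\[2pt]
T_{-+}^{(c)} & T_{--}^{(c)}+\sum_{\ell>c}T_{-+}^{(c,\ell)}\Psi_\ell
\end{bmatrix}.
\]
The next statement, proved in Appendix \ref{app:stable}, shows that under these conditions all of Theorem \ref{th:main} applies.

\begin{proposition}\label{prop:stable}
Suppose that, for each $c$, every probability vector $\xi=(\xi_+,\xi_-)$ with $\xi\tilde T^{(c)}=0$ satisfies $\xi_+e<\xi_-e$. Then every $\Psi_c$ is stochastic, all eigenvalues of $K$ have negative real part, and a stationary distribution exists. It is unique if $G$ is irreducible.
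\end{proposition}

\paragraph{Remark 1:} The revision of \cite{vanhoudt} also admits colors for which $T_{-+}^{(c)}=0$ and the eigenvalues of $T_{++}^{(c)}$ have negative real part. The hypothesis above covers these colors, since $\xi\tilde T^{(c)}=0$ then forces $\xi_+=0$.

\paragraph{Remark 2:} Under the same hypothesis, $\Psi_c$ is the first passage matrix of a classic MMFQ with generator $\tilde T^{(c)}$ (see Appendix \ref{app:stable}). This is the source of the Riccati equations by which $\Psi_C,\ldots,\Psi_1$ are computed in \cite{vanhoudt}. Our proof uses only the definition of $\Psi_c$.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Start the process in the given stationary distribution. For $1\le c\le C$ and a Borel set $B\subseteq[0,\infty)^C$, let $\mu_+^{(c)}(B)$ and $\mu_-^{(c)}(B)$ be the row vectors with entries
\[
P[X(0)\in B,\ \Gamma(0)=c,\ \varphi(0)=j],
\]
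for $j\in S_+^{(c)}$ and for $j\in S_-$, respectively.

\subsection{Two identities}

\begin{lemma}[Pairing]\label{lem:pair}
For every color $c$ we have $\mu_-^{(c)}=\mu_+^{(c)}\Psi_c$.
\end{lemma}

\begin{proof}
Fix $B$, a phase $j\in S_-$ and a horizon $H>0$. Consider the random sets of times
\begin{align*}
U&=\{t\in[0,H]: X(t)\in B,\ \varphi(t)\in S_+^{(c)},\ r(t)<\infty,\ \varphi(r(t))=j\},\\
D&=\{t\in[0,H]: X(t)\in B,\ \Gamma(t)=c,\ \varphi(t)=j\},
\end{align*}
and write $|U|,|D|$ for their Lebesgue measures. By stationarity and the Markov property at the fixed time $t$,
\[
E|U|=H\,\big(\mu_+^{(c)}(B)\Psi_c\big)_j,\qquad E|D|=H\,\mu_-^{(c)}(B)_j .
\]

Exclude the finitely many levels taken at times $0$ and $H$ and at the phase jumps in between. The visits in $[0,H]$ to any other level $y>0$ are alternately upcrossings and downcrossings. Pair each upcrossing $t$ with the next visit $r(t)$, as in Figure \ref{fig:pair}. By \eqref{eq:stack} the two times have the same content, hence the same top color, so $t\in U$ if and only if $r(t)\in D$. Only two visits can remain unpaired: an initial downcrossing, which requires $y<\Xi(0)$, and a final upcrossing, which requires $y<\Xi(H)$.

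The level has slope $\pm1$ on $U$ and on $D$. The measure of either set is therefore the integral over $y$ of the number of its points at level $y$. It follows that $\big||U|-|D|\big|\le\Xi(0)+\Xi(H)$. This difference is also at most $H$, and $\Xi(H)$ has the same law as $\Xi(0)$, so
\[
\Big|\big(\mu_+^{(c)}(B)\Psi_c\big)_j-\mu_-^{(c)}(B)_j\Big|\le 2\,E\big[\min(1,\Xi(0)/H)\big].
\]
The right-hand side tends to $0$ as $H\to\infty$.
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}[x=1.2cm,y=0.9cm,font=\small]
\draw[->] (0,0) -- (7,0);
\draw[->] (0,0) -- (0,2.9) node[left] {$\Xi$};
\draw[very thick] (0,1.6) -- (1.1,0.5) -- (3.1,2.5) -- (4.9,0.7) -- (6.4,2.2);
\draw[dotted] (0,1.2) node[left] {$y$} -- (6.4,1.2);
\draw[red,thick] (1.8,1.2) -- (4.4,1.2);
\draw[dashed] (1.8,1.2) -- (1.8,0) node[below] {$t$};
\draw[dashed] (4.4,1.2) -- (4.4,0) node[below] {$r(t)$};
\draw[dashed] (6.4,2.2) -- (6.4,0) node[below] {$H$};
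\fill[red] (1.8,1.2) circle (2.2pt) (4.4,1.2) circle (2.2pt);
\draw[fill=white] (0.4,1.2) circle (2.2pt) (5.4,1.2) circle (2.2pt);
\end{tikzpicture}
\caption{The crossings of level $y$. The content is the same at $t$ and $r(t)$. Only the first and the last crossing can lack a partner in $[0,H]$.}
\label{fig:pair}
\end{figure}

For $\theta\in[0,\infty)^C$ define the row vectors $F_c=F_c(\theta)=\int e^{-\theta\cdot\vec x}\,\mu_+^{(c)}(d\vec x)$. By Lemma \ref{lem:pair}, the corresponding transform of $\mu_-^{(c)}$ is $F_c\Psi_c$.

\begin{lemma}[Balance]\label{lem:balance}
For all $\theta\in[0,\infty)^C$,
\begin{align}
0&=p_-T_{-+}^{(0,c)}+\sum_{b=1}^{c}F_bK_{b,c}-\theta_cF_c,\qquad c=1,\ldots,C,\label{eq:up}\\
0&=p_-T_{--}^{(0)}+\sum_{c=1}^CF_c\big(T_{+-}^{(c)}+\Psi_cT_{--}^{(c)}\big)+\sum_{c=1}^C\theta_cF_c\Psi_c.\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
Fix a phase $j$ and put $f(t)=e^{-\theta\cdot X(t)}\mathbf 1\{\varphi(t)=j\}$. Start from a state $(\vec x,i)$ with top color $b$. Let $v$ be the initial slope of $\theta\cdot X$, which is $\theta_b$, $-\theta_b$ or $0$ according as the state is rising, falling or empty. For small $h$, the top color cannot change in $[0,h]$ before the first phase jump, and two jumps have probability $O(h^2)$. Since $X$ is continuous,
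\begin{equation}\label{eq:gen}
\lim_{h\downarrow0}\frac{E_{(\vec x,i)}[f(h)-f(0)]}{h}=e^{-\theta\cdot\vec x}\big(q_b(i,j)-v\,\mathbf 1\{i=j\}\big).
\end{equation}
The quotient is bounded in absolute value by $\max_c\theta_c+\Lambda$, for all $h$ and all states. Indeed, $f$ changes by at most $h\max_c\theta_c$ if there is no jump, and by at most $1$ otherwise. The quotient has stationary mean zero, so by dominated convergence the same holds for its limit.

Now integrate the right-hand side of \eqref{eq:gen}. The factor $e^{-\theta\cdot\vec x}$ integrates to $p_-$ over the empty states, to $F_b$ over the rising states with top color $b$, and to $F_b\Psi_b$ over the falling ones. The phases $j\in S_+^{(c)}$ give \eqref{eq:up}, and the phases $j\in S_-$ give \eqref{eq:down}.
\end{proof}

\subsection{Solving the balance equations}

\paragraph{The densities}
Choose $s_0>0$ larger than the real part of every eigenvalue of $K$. For $\theta\in[s_0,\infty)^C$ put
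\[
R_c=(\theta_cI-K_c)^{-1}=\int_0^\infty e^{-\theta_cx}e^{K_cx}\,dx .
\]
Equation \eqref{eq:up} says that $F_c=\big(p_-T_{-+}^{(0,c)}+\sum_{b<c}F_bK_{b,c}\big)R_c$. By induction on $c$,
\begin{equation}\label{eq:chain}
F_c=\sum_{c_1<\cdots<c_n=c}p_-T_{-+}^{(0,c_1)}R_{c_1}K_{c_1,c_2}R_{c_2}\cdots K_{c_{n-1},c_n}R_{c_n}.
\end{equation}
The summand indexed by $c_1,\ldots,c_n$ is the Laplace transform of the nonnegative density $\pi_+$ in \eqref{eq:pix}. Two measures on $[0,\infty)^C$ are equal if their transforms are finite and agree on $[s_0,\infty)^C$. (Multiply both by $e^{-s_0\sum_c x_c}$ and use the uniqueness theorem for Laplace transforms of finite measures \cite[Chapter 5]{kallenberg}.) Thus $\mu_+^{(c)}$ is as claimed, and Lemma \ref{lem:pair} gives $\pi_-=\pi_+\Psi_c$. This proves \eqref{eq:pix}.

\paragraph{The boundary vector}
Take $\theta=(s,\ldots,s)$ and let $s\to\infty$. Since $sR_c\to I$, equation \eqref{eq:chain} shows that $F_c\to0$ and $sF_c\to p_-T_{-+}^{(0,c)}$. In the limit, \eqref{eq:down} becomes \eqref{eq:pmin}.

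\paragraph{The normalization}
Keep $\theta=(s,\ldots,s)$ and add up all entries of \eqref{eq:up} and \eqref{eq:down}. The rates cancel because $\sum_jq_b(i,j)=0$, which leaves $s\sum_cF_ce=s\sum_cF_c\Psi_ce$. Dividing by $s$ and letting $s\downarrow0$ shows that the rising and the falling states have equal probability. Hence
\[
1=p_-e+2\sum_cF_c(0)e.
\]
At $\theta=0$, equation \eqref{eq:up} reads $[F_1(0)\ \cdots\ F_C(0)](-K)=p_-[T_{-+}^{(0,1)}\ \cdots\ T_{-+}^{(0,C)}]$. For nonsingular $K$, this gives \eqref{eq:norm}. \qed

\section{Conclusions and future work}\label{sec:future}

The product form of a colored MMFQ follows from the pairing of crossings and one balance equation. Each factor of \eqref{eq:pix} is one step of forward substitution in \eqref{eq:up}. The pairing depends on the stack discipline rather than on the order of the colors. It may therefore help with queues whose colors are unordered, a direction proposed in \cite{vanhoudt} that we do not pursue here.

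\appendix

\section{Proof of Proposition \ref{prop:stable}}\label{app:stable}

The first two steps follow the censoring argument in the revision of \cite{vanhoudt}. The third obtains the eigenvalue bound from Theorem \ref{th:main}.

\paragraph{Excursions have finite mean length}
We show by backward induction on $c$ that $E[r(0)]<\infty$ from every phase in $S_+^{(c)}$. In particular, $\Psi_c$ is stochastic. Let $M$ bound these means for the colors above $c$, with $M=0$ if $c=C$. Start in $S_+^{(c)}$ and cut out each excursion that begins with a jump from top color $c$ to a higher color. By the strong Markov property, what remains up to $r(0)$ is a classic MMFQ with generator $\tilde T^{(c)}$. Let $Y(t)$ be its net change of level, continued for all $t$ without a boundary.

The rows of $\lim_{t\to\infty}t^{-1}\int_0^te^{\tilde T^{(c)}u}du$ are invariant probability vectors. By hypothesis, there is thus a $t_0$ with $E[Y(t_0)]\le-1$ from every phase, so $Y(nt_0)+n$ is a supermartingale. Stop it at $N=\min\{n\ge1:Y(nt_0)\le0\}$. Since $Y((N\wedge n)t_0)\ge-t_0$, we get $E[N]\le t_0$. The censored return time is at most $Nt_0$, so its mean is at most $t_0^2$. The removed excursions start at rate at most $\Lambda$, and each has conditional mean length at most $M$. Hence $E[r(0)]\le t_0^2(1+\Lambda M)$.

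\paragraph{Existence}
Cutting out all excursions from the empty states leaves a finite Markov chain with generator $G$. Let $j$ be one of its recurrent states and start the queue in $(\vec0,j)$. Let $\tau$ be the first time at which the queue is in $(\vec 0,j)$ after being empty for at least one time unit in total. This time has finite mean on the censored clock. Restoring the excursions as above gives $E[\tau]<\infty$. The process regenerates at $\tau$, so by the cycle formula \cite[Chapters VI--VII]{asmussen},
\[
A\mapsto \frac1{E[\tau]}\,E\int_0^\tau\mathbf 1\{(X(t),\varphi(t))\in A\}\,dt
\]
is a stationary distribution. It has $p_-\ne0$.

\paragraph{The eigenvalues of $K$}
Neither $K$ nor the hypothesis involves the rates out of the empty states. For this step we may therefore choose those rates so that every $T_{-+}^{(0,c)}$ has strictly positive entries. The previous step provides a stationary distribution for which $w=p_-T_{-+}^{(0,c)}$ is strictly positive. By \eqref{eq:pix} with $n=1$, the function $we^{K_cx}$ is integrable on $(0,\infty)$. As $e^{K_cx}\ge0$, every entry of $e^{K_cx}$ is integrable. All eigenvalues of each $K_c$, and hence of $K$, thus have negative real part.

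\paragraph{Uniqueness}
If $G$ is irreducible, \eqref{eq:pmin} determines $p_-$ up to a scalar. Equation \eqref{eq:norm} fixes the scalar, and \eqref{eq:pix} determines the rest of the distribution. \qed

\end{document}
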